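# Short proofs for online pricing with positive network externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells a good to buyers who arrive in uniformly random order and whose valuations do not decrease when others buy. Ehsani, Ghodsi, Khajenezhad, Mahini and Nikzad showed that the best single price admits a randomized fully polynomial approximation scheme, and that finding it exactly is NP-hard even for nonnegative additive influences. We give simpler proofs of both statements. The approximation guarantee, with the original ratio and bound on the number of trials, follows from one comparison of two prices, without quoting a concentration theorem. Hardness follows from a market whose entire profit curve can be written down at once. For completeness, we also derive their polynomial-time result for private prices under symmetric nonnegative additive influences by a classical argument.

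*Keywords:* Social networks; Pricing; Approximation algorithm; Random order; NP-hardness

## 1. Introduction

Many goods become more valuable to a person once her acquaintances own them. A seller of such a good has a reason to keep the price low, since each early sale makes later sales easier. When she cannot choose the order of her customers, she must weigh this effect over all the orders in which they might come.

Ehsani et al. [1] studied this question for a uniformly random order. Their main result concerns a seller who commits to one price, and it has two parts: sampling finds a nearly optimal price [1, Theorem 2], and finding an optimal one is NP-hard [1, Theorem 3]. This note proves both parts more simply. We know of no other proofs of them, so our comparisons are with [1].

*Our results.* In Section 3 we first analyze the sampling algorithm. The proof in [1] quotes the two-sided Chernoff–Hoeffding bound, derives an estimation lemma, makes all the estimates accurate simultaneously, and passes from estimated profits back to true ones. None of these steps is needed. A bad price can be returned only if it does at least as well in the samples as one fixed good price. We bound the probability of this event directly, using only the convexity of $a^x$ and Markov's inequality. We assume that valuations are monotone. The proof in [1] uses this assumption implicitly, and Example 3 shows that the theorem is false without it.

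We then prove hardness for nonnegative additive influences. This is the longest proof in [1]. It uses a group of high-value buyers, tunes a price between two bounds, excludes lower prices by a separate profit comparison, and counts the orders that realize a partition. We place the low candidate price at 1, the smallest positive integer, and use one high-value buyer. All prices in $(0,1]$ then produce identical sales, and higher prices sell to at most one person. The tuned price and the exclusion argument disappear, and the count is replaced by exhibiting a single order.

Section 4 covers the remaining theorem of [1], on private prices under symmetric nonnegative additive influences. The method there is classical, and we claim no novelty for it.

*Related work.* The model and the algorithm are from [1]. So are two ideas in the reduction: encoding Partition in the influences on one buyer, and using the symmetry between those who arrive before and after her. The closely related problem of computing the Shapley–Shubik index of a weighted majority game is treated by Matsui and Matsui [2].

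The exponential moment method goes back to Chernoff [3], and the convexity estimate we use appears in Hoeffding [4]. Comparing every bad candidate with one good candidate is also a known device. Bubeck, Munos and Stoltz [5, Proposition 1] use it for bandits; their additive bound would cost an extra factor of the number of buyers here. Mehta and Williamson [6] apply exponential moments directly to such a difference, as we do. Huang, Mansour and Roughgarden [7] study the sample complexity of pricing for a single buyer. Restricting attention to prices within a factor $n$ of the highest value, where $n$ is the number of buyers, is folklore in unlimited-supply pricing.

## 2. Model

There is a set $V$ of $n$ buyers and an unlimited supply of one good. Buyer $i$ values the good at $v_i(S)$ when $S$ is the set of its current owners. The buyers arrive in uniformly random order. Each receives one offer on arrival and accepts it exactly when the price is at most her current valuation.

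As in [1], the unit manufacturing cost is subtracted from all valuations and prices. Both may therefore be negative, and the profit is the sum of the accepted prices.

Valuations are *monotone* if $v_i(S)\le v_i(T)$ whenever $S\subseteq T$. They are *additive* if
$$v_i(S)=v_i(\emptyset)+\sum_{j\in S}w_{j,i},$$
where $w_{i,i}=0$, and *symmetric* if in addition $w_{i,j}=w_{j,i}$. Additive valuations with nonnegative weights are monotone. In statements about running time, the input consists of additive valuations with rational data written in binary.

In UniquePrice the seller offers the same price $p$ to everyone. We write $U_p$ for the number of sales, and she maximizes
$$r(p)=p\,E[U_p].$$
A *trial* at price $p$ draws a fresh random order and simulates the market on it. In DifferentPrices each offer may depend on the buyer and on the history.

## 3. Unique price

Assume that valuations are monotone, and let $P=\max_i v_i(\emptyset)$. At a price above $P$ nobody can be the first to buy. If $P\le0$, price $0$ is therefore optimal, so assume $P>0$. Let $p_{\min}$ be the smallest positive number among the values $v_i(S)$.

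Fix an order and lower the price. By induction over the arrivals, the set of owners at each moment can only grow. Hence
$$U_q\ge U_p\qquad\text{for } q\le p. \tag{1}$$

Raising a price $p\in(0,P]$ to the smallest value $v_i(S)\ge p$ changes no decision. Thus $r$ attains its maximum, $\mathrm{OPT}$, at one of these finitely many values, say $p^*\in[p_{\min},P]$. A buyer of initial value $P$ always accepts price $P$, so
$$P\le \mathrm{OPT}\le np^*. \tag{2}$$

Both $p_{\min}$ and $P/n$ are therefore lower bounds on $p^*$, and the algorithm may start from either. With $L=p_{\min}$ it is the algorithm of [1].

> **Algorithm 1.** Input: $\epsilon,\delta\in(0,1)$ and a number $L$ with $0<L\le p^*$.
>
> 1. Set $\rho=1+\epsilon$ and $k=\log_\rho(P/L)$. If $k<1$, return $L$.
> 2. Run $m=\lceil 4n\epsilon^{-2}\ln(k/\delta)\rceil$ trials at each *grid price* $L,L\rho,\dots,L\rho^{\lfloor k\rfloor}$, all independently.
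> 3. Return a grid price whose trials have the largest total profit.

Requiring $\epsilon<1$ loses nothing, since the guarantee below is vacuous for $\epsilon\ge1$.

**Theorem 1** (Theorem 2 of [1]). *For monotone valuations, with probability at least $1-\delta$, Algorithm 1 returns a price $q$ such that*
$$r(q)\ge\frac{1-\epsilon}{(1+\epsilon)^2}\,\mathrm{OPT}. \tag{3}$$
*It uses no trials if $k<1$, and otherwise at most $2km=O\!\left(\frac{nk}{\epsilon^2}\log\frac k\delta\right)$ trials.*

**Proof.** Let $s$ be the largest grid price not exceeding $p^*$. Then $s\ge p^*/\rho$, so (1) gives $r(s)\ge\mathrm{OPT}/\rho$. This settles the case $k<1$, where $s=L$. Otherwise, call a grid price *bad* if it violates (3). Since $s$ is not bad, there are at most $k$ bad prices.

For a grid price $q$, let $T_q$ be the total profit of its trials divided by $nP$. This is a sum of $m$ independent variables in $[0,1]$, each of mean $r(q)/(nP)$. For $a>0$ and $x\in[0,1]$, convexity gives $a^x\le1+(a-1)x$. Therefore
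$$E\big[a^{T_q}\big]\le\left(1+\frac{(a-1)r(q)}{nP}\right)^m\le\exp\left(\frac{m(a-1)r(q)}{nP}\right).$$

A bad price $q$ is returned only if $T_q\ge T_s$. Take $a=\rho$ for $q$ and $a=1/\rho$ for $s$. By Markov's inequality and independence,
$$\Pr[T_q\ge T_s]\le E\big[\rho^{T_q-T_s}\big]\le\exp\left(-\frac{m\epsilon}{nP}\Big(\frac{r(s)}{\rho}-r(q)\Big)\right).$$
Since $q$ is bad, (2) gives $r(s)/\rho-r(q)\ge\epsilon\,\mathrm{OPT}/\rho^2\ge\epsilon P/4$. The probability is thus at most $e^{-m\epsilon^2/(4n)}\le\delta/k$. Summing over the bad prices completes the proof. □

With $L=P/n$ we have $k\le2\epsilon^{-1}\ln n$. For nonnegative additive influences, the running time is then polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$.

We turn to exact optimization. The only outside fact we use is the NP-completeness of Partition [8]: given positive integers $a_1,\dots,a_t$ with sum $2B$, decide whether some of them sum to $B$. We may assume that $B$ is an integer, by doubling all the numbers.

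**Theorem 2** (Theorem 3 of [1]). *Finding an optimal price for* UniquePrice *is NP-hard, even for additive valuations with nonnegative weights.*

**Proof.** Given an instance of Partition, create $n=t+2$ buyers:

- buyers $1,\dots,t$, each of constant value $1$;
- a buyer $x$ of initial value $1-B$, with $w_{i,x}=a_i$ for $1\le i\le t$;
- a buyer $y$ of constant value $M=n-\frac12+\frac1{4\,n!}$.

All other weights are zero. The number $M$ has $O(n\log n)$ bits, and the construction takes polynomial time.

Let $A$ be the sum of $a_i$ over the buyers $i\le t$ who arrive before $x$, and let $\theta=\Pr[A=B]$. Reversing the order turns $A$ into $2B-A$, so $\Pr[A\ge B]=(1+\theta)/2$.

At any price in $(0,1]$, everyone other than $x$ buys. Buyer $x$ then has the integer valuation $1-B+A$, so she buys exactly when $A\ge B$. At a price above $1$, buyers $1,\dots,t$ refuse, and hence so does $x$. Thus
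$$r(p)=\begin{cases}p\left(n-\frac12+\frac\theta2\right),&0<p\le1,\\[2pt] p,&1<p\le M,\\[2pt] 0,&p>M.\end{cases}$$

If there is no partition, then $\theta=0$ and the unique optimal price is $M$. If there is one, some order has $A=B$, so $\theta\ge1/n!$ and the unique optimal price is $1$. □

This completes the proof of the main result. The next two observations explain the monotonicity hypothesis and the parameter $L$ in Theorem 1.

**Example 3.** Take $\epsilon=0.1$ and five buyers. The first has constant value $1$. Each of the others has value $1.05$ until the first has bought, and $1.1^{-6}$ afterwards. These valuations are additive but not monotone. The grid starting at $p_{\min}$ is $1.1^{-6},\dots,1.1^{-1},1$. Its lowest price earns $5\cdot1.1^{-6}<3$, and every other grid price $q$ earns $3q\le3$ in expectation. Price $1.05$ earns $4.2$. Since $3/4.2<0.9/1.1^2$, no grid price satisfies (3).

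**Remark 4.** Computing $p_{\min}$, which is the first step of the algorithm in [1], is itself NP-hard. To see this, take the market in Theorem 2, delete $y$, and give buyers $1,\dots,t$ constant value $2$. Then $p_{\min}=1$ exactly when a partition exists. Choosing $L=P/n$ avoids this computation. It also makes the number of trials independent of the valuations.

## 4. Different prices

For symmetric influences, the problem reduces to choosing a set of customers, as observed in [1]. The set is found there by a minimum cut. We use instead a linear program in the style of Rhys [9] and the level-set formula of Lovász [10]. This avoids constructing a network, but relies on the fact that rational linear programs can be solved in polynomial time [11].

**Theorem 5** (Theorem 6 of [1]). *For symmetric additive valuations with nonnegative weights, an optimal strategy for* DifferentPrices *can be found in polynomial time.*

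**Proof.** Suppose that $S$ is the set of buyers who purchase. In any order, their valuations at the moments of purchase sum to
$$f(S)=\sum_{i\in S}v_i(\emptyset)+\sum_{\{i,j\}\subseteq S}w_{i,j}.$$
So no strategy earns more than $\max f$. Conversely, the seller earns $f(S)$ for any chosen $S$ by charging its members their current valuations and asking everyone else for more than theirs. It remains to maximize $f$.

For $z\in[0,1]^V$, put
$$F(z)=\sum_i v_i(\emptyset)z_i+\sum_{\{i,j\}}w_{i,j}\min(z_i,z_j)=\int_0^1 f(\{i:z_i>\tau\})\,d\tau.$$
Since the weights are nonnegative, maximizing $F$ is a linear program: replace each minimum by a variable bounded above by $z_i$ and $z_j$. As $F$ agrees with $f$ on indicator vectors, a maximizer $z$ has $F(z)\ge\max f$. By the integral formula, one of the at most $n+1$ sets $\{i:z_i>\tau\}$ therefore maximizes $f$. We evaluate them all and take the best. □
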